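\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{For tensors of order $p \geq 5$, Gurau's resolvent trace always has a signed spectral density exactly in dimensions $N \leq p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
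Jerdee, Kunisky, and Moore (2026) showed that the spectral density associated to Gurau's resolvent trace of a real symmetric tensor need not be a probability measure, and suggested allowing signed measures instead.
We study how far this repair can go.
For every tensor of order $p \geq 3$ and dimension $N \leq p$, we prove that the resolvent trace is the Stieltjes transform of a finite signed measure, which has the prescribed moments and a distribution function with values in $[0,1]$.
For $p \geq 5$ this range is optimal: in every dimension $N \geq p+1$ there is an open set of tensors whose resolvent trace has a non-real pole, and so is not a Stieltjes transform at all.
For $p \in \{3,4\}$ we find such poles when $N \geq 2p+1$, and show that they also prevent any signed measure with exponential tails from having the prescribed moments.
\end{abstract}

\section{Introduction}

For a real symmetric $N \times N$ matrix $X$, the function $\frac{1}{N}\Tr(zI_N - X)^{-1}$ is the Stieltjes transform of the empirical distribution of the eigenvalues of $X$.
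This statement combines two facts: the singularities of the function lie on the real line, and they carry positive mass.

Gurau \cite{Gurau} extended this function to the space $\Sym^p(\RR^N)$ of real symmetric tensors of order $p$ and dimension $N$.
His resolvent trace $R_T(z)$, which we recall in Section~\ref{sec:resolvent}, has an asymptotic expansion
\begin{equation}
\label{eq:expansion}
R_T(z) \sim \sum_{k \geq 0} z^{-k-1} \frac{1}{N}\sI_k(T)
\end{equation}
whose coefficients are orthogonally invariant polynomials in $T$.
For Wigner tensors, the coefficients converge as $N \to \infty$ to the moments of a generalized semicircle law \cite{Gurau,Bonnin}, and there is a similar result for Wishart tensors \cite{Bonnin2}.
Bonnin \cite{Bonnin} asked whether $R_T$ is the Stieltjes transform of a probability measure for each fixed $T$.
Jerdee, Kunisky, and Moore \cite{JKM} showed that it is not, by finding $T \in \Sym^3(\RR^{27})$ with $\sI_4(T) < 0$.

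Thus the second of the two facts above fails for tensors.
Following a suggestion of Gurau, \cite[Remark 1.2]{JKM} proposes keeping the first by allowing signed measures, and leaves this direction open.
Matching the moments alone says nothing about $T$, since, as noted there, every real sequence is the moment sequence of a signed measure \cite{Boas}.
We therefore ask for a measure that represents $R_T$ itself.
We call a finite signed measure $\gamma_T$ on $\RR$ the \emph{signed spectral density} of $T$ if
\begin{equation}
\label{eq:stieltjes}
R_T(z) = \int \frac{d\gamma_T(x)}{z - x} \quad \text{for all } z \in \CC \setminus \RR.
\end{equation}
By Stieltjes inversion there is at most one such measure.
It is given by the jump of $R_T$ across the real axis, which is how the spectral density is introduced in \cite{Gurau}.

Our first result is that the repair succeeds whenever the dimension is at most the order.

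\begin{theorem}
\label{thm:exists}
Let $p \geq 3$ and $1 \leq N \leq p$.
Every $T \in \Sym^p(\RR^N)$ has a signed spectral density $\gamma_T$.
Moreover:
\begin{enumerate}
\item $0 \leq \gamma_T((x,\infty)) \leq 1$ for all $x \in \RR$;
\item $\int \exp(c|x|^{2/(p-2)})\, d|\gamma_T|(x) < \infty$ for some $c = c(T) > 0$;
\item $\int x^k\, d\gamma_T(x) = \frac{1}{N}\sI_k(T)$ for all $k \geq 0$.
\end{enumerate}
\end{theorem}

\noindent
Our second is that, for $p \geq 5$, it fails as soon as one more dimension is added.

\begin{theorem}
\label{thm:poles}
Suppose that $p \geq 5$ and $N \geq p+1$, or that $p \in \{3,4\}$ and $N \geq 2p+1$.
Then there is a non-empty open set of $T \in \Sym^p(\RR^N)$ for which $R_T$ has a pole in $\CC \setminus \RR$.
No such $T$ has a signed spectral density.
\end{theorem}

\noindent
For $p \geq 5$, then, all tensors in $\Sym^p(\RR^N)$ have a signed spectral density if and only if $N \leq p$.
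For $p \in \{3,4\}$ we do not decide the dimensions $p+1 \leq N \leq 2p$.
In these two orders, however, the obstruction can also be stated in terms of moments, as in \cite{JKM}.

\begin{theorem}
\label{thm:moments}
Let $p \in \{3,4\}$ and $T \in \Sym^p(\RR^N)$.
Suppose a signed measure $\gamma$ has moments $\frac{1}{N}\sI_k(T)$ for all $k \geq 0$, and $\int e^{c|x|}\,d|\gamma|(x) < \infty$ for some $c > 0$.
Then $\gamma$ is the signed spectral density of $T$.
In particular, for $N \geq 2p+1$ there is a non-empty open set of $T$ admitting no such $\gamma$.
\end{theorem}

\noindent
A positive measure with these moments would satisfy the tail condition automatically, because $|\sI_k(T)| \leq C^{k+1} k!$ when $p \leq 4$.

In \cite{Gurau,Bonnin,JKM}, $R_T$ is described as being defined or analytic throughout $\CC \setminus \RR$.
It is a quotient of two functions that are analytic there, but Theorem~\ref{thm:poles} shows that the denominator can vanish.
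So tensors lose both of the facts with which we began, and the loss of the first cannot be absorbed by a change of signs.

\begin{remark}
\label{rem:id}
The proofs also show that, for $p \geq 5$, all real forms of degree $p$ in $N$ independent standard Gaussians are infinitely divisible if and only if $N \leq p$ (see Remark~\ref{rem:krein}).
The ``if'' direction, like the half-plane argument that starts our proof of Theorem~\ref{thm:exists}, belongs to the theory of mixtures of exponential laws due to Goldie \cite{Goldie} and Steutel \cite{Steutel}.
What we add to that argument is the finiteness of the signed measure and the matching counterexamples.
\end{remark}

\section{Background}

Throughout, $p \geq 3$ and $g \sim \sN(0,I_N)$.
We write $g = r\theta$, where $r = \|g\|$ is independent of the uniform unit vector $\theta$, and set
\[
f(x) := \frac{1}{p}\langle T, x^{\otimes p}\rangle, \qquad U := f(\theta), \qquad \beta := \frac{N}{p}.
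\]
Every real form $f$ of degree $p$ comes from exactly one $T$, so we specify tensors by their forms.
Constants $c, C > 0$ may depend on $p$, $N$, and $T$, and may change from line to line.

\subsection{Gurau's resolvent trace}
\label{sec:resolvent}

For imaginary $z \neq 0$, the partition function and resolvent trace are
\begin{equation}
\label{eq:R}
Z_T(z) := \EE \exp(f(g)/z), \qquad R_T(z) = \frac{1}{z} - \frac{1}{\beta}\,\frac{Z_T'(z)}{Z_T(z)};
\end{equation}
see \cite[Eq.~(24)]{Gurau}.
In particular, $Z_T(i/t) = \EE e^{-itf(g)}$ is a characteristic function.
Rescaling the variable of integration gives, on the positive imaginary axis,
\begin{equation}
\label{eq:a}
Z_T(z) = \left(\frac{a}{2\pi}\right)^{N/2} \int_{\RR^N} \exp\left(-\frac{a}{2}\|x\|^2 - if(x)\right) dx, \qquad a := (z/i)^{2/p}.
\end{equation}
The right side is holomorphic for $\Re a > 0$.
It therefore continues $Z_T$ to the sector
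\[
\Omega := \{z \neq 0: -\pi/8 < \arg z < 9\pi/8\},
\]
which contains the open upper half-plane $\CC_+$ and the set $\HH := \overline{\CC_+} \setminus \{0\}$.
We always use this continuation, so values at real points are limits from above.
Gurau's functions on the lower half-plane are obtained from those on $\CC_+$ by complex conjugation, so it suffices to check \eqref{eq:stieltjes} on $\CC_+$.

By \eqref{eq:R}, the poles of $R_T$ in $\CC_+$ are exactly the zeros of $Z_T$.
By \eqref{eq:a}, $Z_T$ depends continuously on $T$, locally uniformly in $z$, and it is not identically zero.
Hurwitz's theorem then shows that \emph{the set of $T$ for which $R_T$ has a pole in $\CC_+$ is open}.

The $\sI_k(T)$ are obtained by substituting the formal series $\sum_k b_k z^{-k}$, with $b_k := \EE f(g)^k/k!$, for $Z_T$ in \eqref{eq:R}.
As shown in \cite[Section 2]{JKM}, for $k \geq 1$ the number $p^{k-1}(k-1)!\,\sI_k(T)$ is a sum of contractions of $T^{\otimes k}$ indexed by certain perfect matchings of $pk$ points.
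Each contraction has size at most $C^k$, so $|\sI_k(T)| \leq C^{k+1} k!^{\,p/2-1}$.

\subsection{The radial integral}

Let $\phi(\lambda) := \EE e^{-\lambda r^p}$.
Rotating the ray of integration continues $\phi$ to the region $|\arg \lambda| \leq 9\pi/8$ of the Riemann surface of the logarithm:
\begin{equation}
\label{eq:phi}
\phi(\lambda) = c_N \int_0^{e^{i\eta}\infty} s^{N-1} e^{-s^2/2 - \lambda s^p}\, ds,
\end{equation}
where $\eta$ is chosen with $|\eta| \leq 5\pi/24$ and $|\arg \lambda + p\eta| \leq \pi/2$.
This is possible because $p \geq 3$.
For $z \in \Omega$ and real $u$, we assign to $-u/z$ the argument $\pi - \arg z$ if $u > 0$ and $-\arg z$ if $u < 0$, and we put $\phi(0) = 1$.

\begin{proposition}
\label{prop:infinity}
We have $Z_T(z) = \EE\,\phi(-U/z)$ on $\Omega$.
For all $n \geq 0$ and $z \in \HH$,
\begin{equation}
\label{eq:gevrey}
\Big|Z_T(z) - \sum_{k<n} b_k z^{-k}\Big| + \Big|zZ_T'(z) + \sum_{k<n} k b_k z^{-k}\Big| \leq C^{n+1}\, n!^{\,p/2-1}\, |z|^{-n}.
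\end{equation}
\end{proposition}

\begin{proof}
On the ray in \eqref{eq:phi} we have $\Re(\lambda s^p) \geq 0$ and $\Re s^2 \geq |s|^2/4$.
When $\Re w \geq 0$, the Taylor remainder of order $n$ of $e^{-w}$ is at most $|w|^n/n!$.
Hence
\[
\Big|\phi(\lambda) - \sum_{k<n} \frac{(-\lambda)^k\, \EE r^{pk}}{k!}\Big|
\leq \frac{c_N|\lambda|^n}{n!}\int_0^\infty s^{N-1+pn}e^{-s^2/8}\,ds
\leq C^{n+1} n!^{\,p/2-1}|\lambda|^n.
\]
The case $n = 0$ shows that $\phi$ is bounded, so $\EE\,\phi(-U/z)$ is holomorphic on $\Omega$.
It agrees with $Z_T$ on the imaginary axis, and hence everywhere.
Since $U$ is bounded, averaging gives the bound on the first term of \eqref{eq:gevrey} throughout $\Omega$.
Cauchy's estimate on the disc of radius $|z|/4$ around $z \in \HH$ gives the bound on the second.
\end{proof}

We record one more consequence of rotating a ray.
For $d, b > 0$ and real $u \neq 0$, let
\[
J_d(b,u) := \int_0^\infty s^{d-1} e^{-bs^2}\cos(us^p)\,ds.
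\]
Writing the cosine as $\Re e^{i|u|s^p}$ and rotating by $\pi/(2p)$ gives
\begin{equation}
\label{eq:J}
|J_d(b,u)| \leq \frac{\Gamma(d/p)}{p\,|u|^{d/p}}, \qquad
\lim_{b \downarrow 0} J_d(b,u) = \frac{\Gamma(d/p)}{p\,|u|^{d/p}}\cos\frac{\pi d}{2p}.
\end{equation}

\subsection{The partition function near the origin}

We use the following consequence of resolution of singularities; see \cite{Jeanquartier} and \cite[Chapter 7]{AGV}.
For each real polynomial $h$ there are an integer $d \geq 1$ and polynomials $P_1, P_2, \dots$ such that, for every $n$, as $u \downarrow 0$,
\begin{equation}
\label{eq:volume}
\PP[0 < h(\theta) \leq u] = \sum_{j=1}^{n} u^{j/d} P_j(\log u) + O(u^{n/d}).
\end{equation}

\begin{proposition}
\label{prop:origin}
As $z \to 0$ in $\Omega$, either $Z_T(z) = O(|z|^n)$ for every $n$, or
\[
Z_T(z) = z^{s_0}P(\log z) + O(|z|^{s_0+\delta})
\]
for some real $s_0 \geq 0$, some $\delta > 0$, and some non-zero complex polynomial $P$.
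\end{proposition}

\begin{proof}
If $T = 0$ then $Z_T = 1$.
Otherwise $U \neq 0$ almost surely, and after scaling $T$ we may assume $|U| \leq 1$.
Let $v_\pm(u) := \PP[0 < \pm U \leq u]$, and take one $d$ for which \eqref{eq:volume} holds for both $h = f$ and $h = -f$.
For $\Re s < 1/d$, put
\[
\zeta_\pm(s) := \int_{(0,1]} u^{-s}\,dv_\pm(u) = v_\pm(1) + s\int_0^1 u^{-s-1}v_\pm(u)\,du.
\]
Substituting \eqref{eq:volume} continues $\zeta_\pm$ meromorphically to $\CC$.
The poles are real, and $\zeta_\pm(s) = O(|s|)$ as $|\Im s| \to \infty$ in any vertical strip.

For $0 < \Re s < \beta$, the Mellin transform of $\phi$ is
\[
K(s) := \Gamma(s)\,\EE r^{-ps} = 2^{-ps/2}\,\frac{\Gamma(s)\,\Gamma((N-ps)/2)}{\Gamma(N/2)}.
\]
By Stirling's formula, $|K(s)| \leq |s|^{C}e^{-5\pi|\Im s|/4}$ for large $|\Im s|$ in any vertical strip.
So the Mellin inversion formula for $\phi$ holds throughout $|\arg\lambda| \leq 9\pi/8$.
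Inserting it in $Z_T(z) = \EE\,\phi(-U/z)$ gives, for $0 < \sigma < \min(\beta, 1/d)$,
\[
Z_T(z) = \frac{1}{2\pi i}\int_{\Re s = \sigma} K(s)\big(e^{-i\pi s}\zeta_+(s) + \zeta_-(s)\big)z^s\,ds.
\]
For $z \in \Omega$ and large $|\Im s|$, the integrand is at most $|z|^{\Re s}|s|^{C}e^{-\pi|\Im s|/8}$, so we may move the line to the right.
If it never meets a pole, we obtain the first alternative.
Otherwise we move it just past the first pole $s_0$, which is real, and the residue gives the second.
\end{proof}

\section{Construction of signed measure: Proof of Theorem~\ref{thm:exists}}

The ratio $\beta = N/p$ enters through the following formula, which holds in every dimension.
Powers of points of $\HH$ are taken with argument in $[0,\pi]$.

\begin{proposition}
\label{prop:mixture}
There is a random variable $W > 0$, independent of $U$ and with a continuous positive density on $(0,\infty)$, such that $X := WU$ satisfies
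\begin{equation}
\label{eq:mixture}
V(z) := z^{-\beta}Z_T(z) = \EE\,(z-X)^{-\beta} \quad \text{for } z \in \CC_+.
\end{equation}
\end{proposition}

\begin{proof}
The density of $r^p$ is proportional to $x^{\beta-1}\exp(-x^{2/p}/2)$.
We have $\exp(-x^{2/p}/2) = \int_0^\infty e^{-xs}\rho(s)\,ds$, where $\rho$ is a one-sided stable density of index $2/p < 1$, which is continuous and positive on $(0,\infty)$.
So $r^p$ has the law of $GW$, where $G$ has density $x^{\beta-1}e^{-x}/\Gamma(\beta)$ and, independently, $1/W$ has density proportional to $s^{-\beta}\rho(s)$.
Averaging over $G$ gives $Z_T(z) = \EE(1 - X/z)^{-\beta}$ for imaginary $z$.
Both sides of \eqref{eq:mixture} are holomorphic on $\CC_+$, so they agree there.
\end{proof}

\begin{proposition}
\label{prop:zerofree}
If $N \leq p$, then for every $z \in \HH$ the number $V(z)$ is non-zero and has an argument in $[-\pi\beta, 0]$.
\end{proposition}

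\begin{proof}
For $z \in \CC_+$, the variable $(z-X)^{-\beta}$ lies in the open sector of arguments $(-\pi\beta,0)$.
Since $\beta \leq 1$, this sector is convex, so it contains $V(z)$.
By continuity, it remains to show that $V(x) \neq 0$ for real $x \neq 0$.
Because $Z_{-T}(z) = \overline{Z_T(-\bar z)}$, we may assume $x > 0$.

If $U \leq 0$ almost surely, then $V(x) = \EE(x-X)^{-\beta} > 0$.
Otherwise, the law of $X$ dominates $c$ times Lebesgue measure on $[x/2,2x]$, for some $c = c(x) > 0$.
Thus, for $y > 0$,
\[
-\Im V(x+iy) \geq c\int_{x/2}^{2x} -\Im\,(x+iy-u)^{-\beta}\,du.
\]
As $y \downarrow 0$, the integral tends to $x^{1-\beta}\sin(\pi\beta)/(1-\beta)$ if $\beta < 1$, and to $\pi$ if $\beta = 1$.
Both limits are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exists}]
Put $H(z) := -\beta^{-1}\log V(z)$, using arguments in $(-3\pi/2,\pi/2)$.
By Proposition~\ref{prop:zerofree}, $H$ is holomorphic in a neighborhood of $\HH$, and $0 \leq \Im H \leq \pi$ on $\HH$.
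By \eqref{eq:R}, $H' = R_T$.
Define
\[
\xi(x) := \frac{1}{\pi}\Im H(x) \in [0,1] \quad \text{for } x \in \RR \setminus \{0\}.
\]
The bounded harmonic function $\Im H$ is the Poisson integral of $\pi\xi$.
Differentiating this representation gives
\begin{equation}
\label{eq:xi}
R_T(z) = \int_\RR \frac{\xi(x)}{(x-z)^2}\,dx \quad \text{for } z \in \CC_+.
\end{equation}
Since $Z_T \to 1$ at infinity, $\xi(-\infty) = 1$ and $\xi(+\infty) = 0$.
We will take $\gamma_T = -d\xi$, so we must show that $\xi$ has bounded variation.
Away from zero it is smooth, with
\begin{equation}
\label{eq:density}
\xi'(x) = -\frac{1}{\pi\beta x}\,\Im\frac{xZ_T'(x)}{Z_T(x)}.
\end{equation}

We first consider large $|x|$.
The $b_k$ are real, so optimizing over $n$ in \eqref{eq:gevrey} bounds both $|\Im Z_T(x)|$ and $|\Im (xZ_T'(x))|$ by $C\exp(-c|x|^{2/(p-2)})$.
As $Z_T(x) \to 1$ and $xZ_T'(x)$ is bounded, we get
\begin{equation}
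\label{eq:tail}
|\xi'(x)| \leq C\exp(-c|x|^{2/(p-2)}) \quad \text{for large } |x|.
\end{equation}

We next consider small $|x|$.
By \eqref{eq:xi}, $|R_T(iy)| \leq \pi/y$, and so $|Z_T'(iy)/Z_T(iy)| \leq C/y$.
Integrating gives $|Z_T(iy)| \geq cy^{C}$ for $0 < y \leq 1$.
This excludes the first alternative of Proposition~\ref{prop:origin}.
The second may be differentiated on $\HH$ by Cauchy's estimate, and yields
\[
\frac{xZ_T'(x)}{Z_T(x)} = s_0 + \frac{P'(\log x)}{P(\log x)} + O(|x|^\delta)
= s_0 + \frac{\deg P}{\log|x|} + O\left(\frac{1}{\log^2|x|}\right),
\]
where $\log x = \log|x| + i\pi$ for $x < 0$.
The first two terms on the right are real.
By \eqref{eq:density}, $\xi'(x) = O(|x|^{-1}\log^{-2}|x|)$, which is integrable near zero.

Hence $\xi$ has bounded variation, possibly with a jump at zero, and $\gamma_T := -d\xi$ is a finite signed measure.
Integrating \eqref{eq:xi} by parts gives \eqref{eq:stieltjes}.
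The first listed property holds because $\gamma_T((x,\infty)) = \xi(x+)$, and the second follows from \eqref{eq:tail}.
Finally, since all absolute moments of $\gamma_T$ are finite, its Stieltjes transform has an asymptotic expansion along the imaginary axis whose coefficients are its moments.
By \eqref{eq:R} and \eqref{eq:gevrey}, that expansion is \eqref{eq:expansion}, which proves the third property.
\end{proof}

\begin{remark}[The positivity that survives]
\label{rem:krein}
Let $N \leq p$.
The function $e^{-H(z)} = z^{-1}Z_T(z)^{p/N}$ maps $\CC_+$ to the lower half-plane and is asymptotic to $1/z$, so it is the Stieltjes transform of a probability measure.
That measure and $\gamma_T$ are related by the Markov--Krein correspondence, and $\gamma_T$ is a Rayleigh measure in the sense of Kerov \cite{Kerov}.
Also, integrating \eqref{eq:xi} gives
\[
\log \EE e^{itf(g)} = \beta\int_\RR \left(\frac{1}{1-itx} - 1\right)\frac{\xi(x) - \mathbf{1}\{x<0\}}{x}\,dx.
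\]
The last fraction is non-negative, so the law of $f(g)$ is a limit of compound Poisson laws and is infinitely divisible.
An infinitely divisible law has a characteristic function with no real zeros, so Proposition~\ref{prop:example} below gives the other half of Remark~\ref{rem:id}.
\end{remark}

\begin{remark}[Signs are needed]
For $4 \leq N \leq p$, the measure $\gamma_T$ need not be positive.
If it is positive, then $\Re(iyR_T(iy)) = \int y^2/(x^2+y^2)\,d\gamma_T(x)$ is non-decreasing in $y$, so $\log|Z_T(iy)|$ is concave in $\log y$.
Let $m = \lfloor p/2 \rfloor$, and let $T_\eps$ have the form $(x_1^2+x_2^2+x_3^2-\eps x_4^2)^m x_4^{p-2m}$.
For $\eps > 0$ the quadratic factor vanishes on a hypersurface, so \eqref{eq:mixture} gives
\[
\Re Z_{T_\eps}(iy) \geq c\,\PP[|X| \leq y] \geq c_\eps\, y^{1/m} \quad \text{for } 0 < y \leq 1.
\]
Concavity would then force $|Z_{T_\eps}(iy)| \geq y^{1/m}|Z_{T_\eps}(i)|$ for these $y$.
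This cannot hold along a sequence $\eps \downarrow 0$.
Indeed, $Z_{T_0}(i) \neq 0$, while for $\eps = 0$ and $1/m < s < \min(\beta, 3/(2m))$ we have $|Z_{T_0}(iy)| \leq y^s\,\EE|X|^{-s} = O(y^s)$.
\end{remark}

\section{Construction of counterexamples: Proof of Theorem~\ref{thm:poles}}

By Section~\ref{sec:resolvent}, it suffices to find one tensor in each case for which $Z_T$ has a zero in $\CC_+$.
A signed spectral density is then impossible, because Stieltjes transforms are holomorphic off the real line.

\subsection{Orders five and higher}

We first explain the idea.
If $f(g)$ is symmetric, then its characteristic function is real, and so has a zero unless it is positive everywhere.
A positive characteristic function forces the density to be largest at the origin.
When $N \leq p$, small values of $r$ make that density infinite at the origin, so there is no conflict.
When $N > p$, we have $\EE r^{-p} < \infty$, and the density at the origin is instead governed by the zeros of $f$ on the sphere.
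We choose $f$ so that a definite part of it comes from zeros that an arbitrarily small perturbation removes.
The perturbed density then has a dip at the origin.

We use the following form of the classical fact just mentioned.

\begin{proposition}
\label{prop:peak}
Suppose that $\EE e^{itY} \geq 0$ for all real $t$, and that $\liminf_{\delta \downarrow 0}\delta^{-1}\PP[|Y| \leq \delta] \leq A < \infty$.
Then $\PP[|Y| \leq \delta] \leq A\delta$ for every $\delta > 0$.
\end{proposition}

\begin{proof}
We have
\[
\frac{\PP[|Y| \leq \delta]}{\delta} \geq \frac{1}{\delta}\,\EE\left(1 - \frac{|Y|}{\delta}\right)_+
= \frac{1}{2\pi}\int_\RR \EE e^{itY}\left(\frac{\sin(\delta t/2)}{\delta t/2}\right)^2 dt.
\]
By Fatou's lemma the characteristic function is integrable.
Fourier inversion shows that $Y$ has a continuous density $\rho$ with $\rho \leq \rho(0)$.
The hypothesis then says that $2\rho(0) \leq A$.
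\end{proof}

\begin{proposition}
\label{prop:example}
Let $N > p \geq 5$.
Define
\[
h(x) := (3x_1^2 - \|x\|^2)^2 + (3x_2^2 - \|x\|^2)^2, \qquad
q(x) := \begin{cases} x_1\|x\|^{p-5} & \text{if $p$ is odd,} \\ (x_1x_2 + x_3x_4)\|x\|^{p-6} & \text{if $p$ is even,}\end{cases}
\]
and let $f_\eps(x) := q(x)\,(h(x) + \eps\|x\|^4)$, a form of degree $p$.
For all sufficiently small $\eps > 0$, there is $t > 0$ with $\EE e^{-itf_\eps(g)} = 0$.
That is, the associated tensor has $Z_T(i/t) = 0$.
\end{proposition}

\begin{proof}
Let $Y_\eps := f_\eps(g) = r^p q(\theta)(h(\theta)+\eps)$.
Changing the signs of $g_1$ and $g_3$ negates $Y_\eps$, so its characteristic function is real and even.
It suffices to show that this function takes a negative value for all small $\eps > 0$.

On the unit sphere, $h$ vanishes exactly where $\theta_1^2 = \theta_2^2 = 1/3$.
At such points $|\theta_3\theta_4| \leq 1/6$, so $|q| \geq 1/6$ for either parity of $p$.
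Hence $h \geq c_0 > 0$ on the compact set
\[
\sK := \{\theta: |q(\theta)| \leq 1/12\}.
\]
Put $D(\delta) := \PP[|Y_0| \leq \delta,\ \theta \in \sK]$ and $A := \liminf_{\delta \downarrow 0} D(\delta)/\delta$.
We make three estimates.

First, $A$ is finite.
The variables $g_1$ and $g_1g_2 + g_3g_4$ have bounded densities, the latter being Laplace distributed.
Restricting to the event $r \leq 1$, which is independent of $\theta$, we deduce that $\PP[|q(\theta)| \leq u] \leq Cu$ for all $u > 0$.
Therefore
\[
D(\delta) \leq \PP\big[|q(\theta)| \leq \delta/(c_0r^p)\big] \leq C\delta\,\EE r^{-p},
\]
and $\EE r^{-p} < \infty$ because $N > p$.

Second, the zeros of $h$ contribute to the density of $Y_0$.
Suppose that $r \leq 1$ and that $\theta_1$ and $\theta_2$ both lie within $c\sqrt{\delta}$ of $1/\sqrt{3}$.
For small $c$ and $\delta$, this gives $h(\theta) \leq \delta < c_0$, so $|Y_0| \leq \delta$ and $\theta \notin \sK$.
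The pair $(\theta_1,\theta_2)$ has a continuous positive density on the open unit disc.
So there is $B > 0$ such that
\begin{equation}
\label{eq:lower}
\PP[|Y_0| \leq \delta] \geq D(\delta) + B\delta \quad \text{for all small } \delta.
\end{equation}

Third, this contribution is absent when $\eps > 0$.
We always have $|Y_\eps| \geq |Y_0|$, and if $\theta \notin \sK$ then $|Y_\eps| \geq \eps r^p/12$.
Thus, for fixed $\eps > 0$ and as $\delta \downarrow 0$,
\begin{equation}
\label{eq:upper}
\PP[|Y_\eps| \leq \delta] \leq D(\delta) + \PP[r^p \leq 12\delta/\eps] = D(\delta) + O(\delta^{N/p}) = D(\delta) + o(\delta).
\end{equation}

Now suppose that $Y_\eps$ has a non-negative characteristic function along some sequence $\eps \downarrow 0$.
By \eqref{eq:upper} and Proposition~\ref{prop:peak}, $\PP[|Y_\eps| \leq \delta] \leq A\delta$ for all these $\eps$ and all $\delta > 0$.
Since $Y_\eps \to Y_0$ almost surely, $\PP[|Y_0| \leq \delta] \leq A\delta$ for all $\delta > 0$ as well.
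Dividing \eqref{eq:lower} by $\delta$ and taking the lower limit gives $A \geq A + B$, a contradiction.
\end{proof}

\subsection{Orders three and four}

Adding variables on which $f$ does not depend leaves $Z_T$ unchanged, so we need only treat $N = 2p+1$.
In both examples, a large parameter $M$ confines the integral to a cone on which \eqref{eq:J} applies.

For $p = 3$, take variables $x_0, x_1 \in \RR$ and $w \in \RR^5$, and let
\[
f := Mx_0(\|w\|^2 - x_1^2) + x_1^3.
\]
Let these variables be standard Gaussian.
The density $\chi$ of $\|w\|^2$ is proportional to $s_+^{3/2}e^{-s/2}$, so it is bounded and continuous.
Averaging over $x_0$ and using dominated convergence, we find for $t > 0$ that
\begin{align*}
M Z_T(i/t) &= M\,\EE\left[e^{-t^2M^2(\|w\|^2 - x_1^2)^2/2}\cos(tx_1^3)\right] \\
&\xrightarrow{M \to \infty} \frac{\sqrt{2\pi}}{t}\,\EE\left[\chi(x_1^2)\cos(tx_1^3)\right] = c\,t^{-7/3}J_4(t^{-2/3},1).
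\end{align*}
Since $\cos(2\pi/3) < 0$, \eqref{eq:J} shows that the limit is negative for large $t$.
Fix such a $t$, and then a large $M$.
On the positive imaginary axis, $Z_T$ is real, takes a negative value, and tends to $1$ at infinity.
It therefore has a zero.

For $p = 4$, take variables $x_1, x_2 \in \RR$, $w_1 \in \RR^3$, and $w_2 \in \RR^4$, and let
\[
f := M(\|w_1\|^2 - x_1^2)^2 - M(\|w_2\|^2 - x_2^2)^2 + x_1x_2(x_1^2+x_2^2).
\]
Let $G_M(a)$ be the integral in \eqref{eq:a}, for $\Re a > 0$.
For $n \in \{3,4\}$, the function $k_n(s) := s_+^{n/2-1}e^{-as/2}$ has the integrable Fourier transform $\widehat{k}_n(\omega) = \Gamma(n/2)(a/2+i\omega)^{-n/2}$.
In polar coordinates, the integral over $w_j \in \RR^n$ is a positive constant times
\[
\int_\RR k_n(x_j^2+u)\,e^{\mp iMu^2}\,du
= e^{\mp i\pi/4}\sqrt{\frac{\pi}{M}}\cdot\frac{1}{2\pi}\int_\RR \widehat{k}_n(\omega)\,e^{i\omega x_j^2 \pm i\omega^2/(4M)}\,d\omega.
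\]
The last factor, including $1/(2\pi)$, tends to $k_n(x_j^2)$ as $M \to \infty$.
It is bounded uniformly in $x_j$ and $M$, and locally uniformly in $a$.
By dominated convergence and Vitali's theorem, $MG_M$ converges locally uniformly to a positive multiple of
\[
G(a) := \int_{\RR^2} |x_1|\,x_2^2\,e^{-a(x_1^2+x_2^2)}\cos\big(x_1x_2(x_1^2+x_2^2)\big)\,dx_1\,dx_2,
\]
where the sine term has dropped out because it is odd in $x_1$.

By scaling, $a^{5/2}G(a)$ tends to a positive constant as $a \to +\infty$.
On the other hand, \eqref{eq:J} gives
\begin{align*}
G(a) &= \int_0^{2\pi}|\cos\alpha|\sin^2\alpha\; J_5(a,\cos\alpha\sin\alpha)\,d\alpha \\
&\xrightarrow{a \downarrow 0} \frac{\Gamma(5/4)}{4}\cos\frac{5\pi}{8}\int_0^{2\pi}|\cos\alpha|^{-1/4}|\sin\alpha|^{3/4}\,d\alpha < 0.
\end{align*}
So $G$ has a zero $a_0 > 0$ and is not identically zero.
By Hurwitz's theorem, $G_M$ has a zero near $a_0$ for large $M$.
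Then $Z_T$ has a zero near $ia_0^2 \in \CC_+$, which completes the proof of Theorem~\ref{thm:poles}.
\qed

\section{From moments to the resolvent trace: Proof of Theorem~\ref{thm:moments}}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
We use the standard uniqueness argument for asymptotic series that goes back to Watson and Nevanlinna.
Call a holomorphic function $A$ on $\{\Im z > 1\}$ \emph{admissible}, with series $\sum_k a_kz^{-k}$, if for some $C$ and all $n \geq 0$,
\[
\Big|A(z) - \sum_{k<n}a_kz^{-k}\Big| \leq C^{n+1}n!\,|z|^{-n} \quad \text{whenever } \Im z > 1.
\]
This implies $|a_k| \leq C^{k+1}k!$.
Since $k!\,(n-k)! \leq n!$, sums and products of admissible functions are admissible, with the sums and products of their series.

Because $p \leq 4$, \eqref{eq:gevrey} shows that $Z_T$ and $zZ_T'$ are admissible.
Let $S(z) := \int (z-x)^{-1}\,d\gamma(x)$.
Then
\[
zS(z) - \sum_{k<n}\frac{\sI_k(T)}{N}z^{-k} = z^{-n}\int x^n\left(1 + \frac{x}{z-x}\right)d\gamma(x),
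\]
so the tail assumption makes $zS$ admissible too.
Hence
\[
E(z) := zZ_T'(z) - \beta\,(1 - zS(z))\,Z_T(z)
\]
is admissible, and its series is zero by the definition of the $\sI_k(T)$.
Optimizing over $n$ gives $|E(z)| \leq Ce^{-c|z|}$ for $\Im z > 1$.

A bounded holomorphic function $E$ on this half-plane that is not identically zero must satisfy
\[
\int_\RR \frac{\log|E(x+2i)|}{1+x^2}\,dx > -\infty.
\]
Our bound violates this, so $E$ vanishes on $\{\Im z > 1\}$, and hence on $\CC_+$.
By \eqref{eq:R}, this says that $R_T = S$.
The last assertion now follows from Theorem~\ref{thm:poles}.
\end{proof}

\end{document}
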